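# The public information that individuals need to identify their own communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every member of a social network sees only the paths of length at most $L$ starting from them, and must declare their own community. The declarations are useful only if they are consistent with one another. We determine how much public information this requires. In the two-community stochastic block model (SBM) with $n$ individuals and average degree $d\gg\log n$, we allow an arbitrary announcement of $b$ bits computed from the full network. The critical scale is $b\asymp n/d^L$, and on this scale we find the exact limit of the optimal misclustering rate, for every fixed $L$ and away from finitely many critical densities. Every announcement is shown to be dominated by independent noisy hints about single individuals. Below an explicit signal strength, and once $bd^L/n$ exceeds a constant, the optimal rate is exactly a Gaussian tail. Above that strength, sparse hints do exponentially better. Under the degree-corrected model (DCSBM), the threshold is governed by the $b+1$ most visible individuals.

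**Keywords:** community detection, partial information, public announcement, centrality measure

## 1 Introduction

People act on the part of a social network that they can see. Han, Wang, Yang and Tong (2020) formalized this through the *knowledge depth* $L$: an individual observes the paths of length at most $L$ that start from them. For $L=2$, they showed that a single view reveals almost all memberships in an SBM when the edge density satisfies $p\gg n^{-1/2}$. They asked about sparser networks, larger depths, the pooling of several views, and whether an individual can identify their own membership.

The last question has a difficulty that no single observer faces. When two communities are statistically alike, nothing in the network says which is the first. Everyone may know exactly which friends are on their side, and the population may still fail to sort itself into two camps. A common convention has to come from something that many people see, such as a public announcement or a prominent individual.

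The closest earlier work is by Kanade, Mossel and Schramm (2014). For bounded degrees, they prove that local algorithms cannot beat random guessing, and that revealing a small fraction of the labels removes this obstruction above the Kesten–Stigum threshold. Mossel and Xu (2015) study local algorithms supplied with independent noisy labels. In both papers the side information is prescribed and the neighborhoods are trees. Becchetti et al. (2015) obtain consistent labels from logarithmically many rounds of averaging. Chan and Li (2023) and Basu et al. (2026) consider a single analyst with restricted access. To our knowledge, the best use of a given amount of global information has not been determined. The problem requires optimizing over all functions of the network, in a range where any two views may overlap and contain many cycles.

As an example, take $L=2$ and connection probabilities in the ratio $3:1$, as in the simulations of Han et al. Suppose that $n^{-2/3}\ll p\ll(n\log n)^{-1/2}$ and that $\beta/(np^2)$ bits are announced. For every $\beta$ above an absolute constant, we show that the smallest achievable misclustering rate tends to
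$$\Phi\big(-\tfrac12\sqrt{2\beta\log 2}\big).$$
For $\log n/n\ll p\ll n^{-2/3}$, the factor $\frac12$ becomes $\frac14$. The quantity $1/(np^2)$ is the error bound of Han et al. Where it exceeds one, it therefore measures the number of missing bits.

The contributions are as follows.

- We find the exact limit of the optimal misclustering rate over all announcements and all local rules, at every fixed depth (Theorem 1).
- We determine its error exponent, locate a sharp transition in the form of the best announcement, and obtain a closed formula below that transition (Theorem 2).
- We find the threshold under the DCSBM, where hubs substitute for announced bits (Theorem 3).

Section 2 gives the setup and two lemmas. Section 3 contains the main results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Setup and preliminary results

### 2.1 Notations

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $[n]=\{1,\dots,n\}$. We write $a_n\ll b_n$ if $a_n/b_n\to0$, and $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. The positive constants $c,C$ may change between occurrences. TV and KL denote total variation distance and relative entropy. For $|x|\le1$, let
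$$D(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
This is the relative entropy of a sign with mean $x$ from a fair sign, and $x^2/2\le D(x)\le x^2$.

### 2.2 Partial views and public announcements

The memberships $\sigma_1,\dots,\sigma_n$ are independent fair signs. Given $\sigma$, the entries of the symmetric adjacency matrix $\mathbf A=(a_{ij})$ are independent for $i<j$, with
$$\mathbb P(a_{ij}=1\mid\sigma)=p(1+\lambda\sigma_i\sigma_j),\qquad p=d/n.$$
The parameters are known. Both $0<|\lambda|<1$ and $L\ge1$ are fixed, and we put $N=d^L$.

Let $\mathcal N_j(u)$ be the ball of radius $j$ around $u$. The *view* $\mathbf B_u$ consists of all edges with an endpoint in $\mathcal N_{L-1}(u)$, including the names of their endpoints.

A *$b$-bit protocol* consists of an announcement $M=M(\mathbf A,\sigma)\in\{0,1\}^b$ and declarations $\hat\sigma_u=f_u(\mathbf B_u,M)\in\{\pm1\}$. The optimal misclustering rate is
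$$R_n(b)=\inf_{M,(f_u)}\ \mathbb E\min_{s=\pm1}\frac1n\sum_{u=1}^n\mathbf 1(\hat\sigma_u\ne s\sigma_u).$$
There is no computational restriction. Shared or private randomness does not change $R_n(b)$, since it can be fixed at its best value. In particular, lower bounds on $R_n(b)$ apply to every interactive public discussion of total length $b$.

**Condition 1.** $d\gg\log n$ and $N\log n\ll n$. For some $h\in[L]$, we have $d^{L+h-1}\ll n$ and, unless $h=L$, also $d^{L+h}\gg n$.

For $d\asymp n^\gamma$ with $0<\gamma<1/L$, the condition holds unless $1/\gamma\in\{L+1,\dots,2L-1\}$. We set
$$\rho=\lambda^h,\qquad\kappa=\lambda^{L-h}.$$

### 2.3 What one view reveals

Fix $u$. Let $\tau_v=\sigma_u\sigma_v$, and let $\Gamma_j$ be the set of nodes at distance $j$ from $u$. Form a tree by giving each node of $\Gamma_j$, $1\le j\le L$, a parent chosen uniformly among its neighbors in $\Gamma_{j-1}$. For $v\in\Gamma_L$, let $\epsilon_v$ be the value of $\tau$ at the ancestor of $v$ in $\Gamma_{L-h}$. Let $\mathcal K$ consist of the view, the tree and the values of $\tau$ on $\mathcal N_{L-h}(u)$.

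**Lemma 1.** *Under Condition 1, the following hold, with convergence in probability.*

*(i) $|\mathcal N_L(u)|/N\to1$, and for $\epsilon,\ell\in\{\pm1\}$,*
$$N^{-1}|\{v\in\Gamma_L:\epsilon_v=\epsilon,\ \tau_v=\ell\}|\to\tfrac14(1+\kappa\epsilon)(1+\rho\epsilon\ell).$$

*(ii) From the view and the tree one can compute signs $\hat\epsilon_v$ that equal $\epsilon_v$ for all but $o_p(N)$ nodes $v\in\Gamma_L$.*

*(iii) If $\tau'$ is a conditionally independent copy of $\tau$ given $\mathcal K$, then $N^{-1}\sum_{v\in\mathcal N_L(u)}\tau_v\tau'_v\to\rho^2$.*

Thus an individual can classify layer $L-h$ relative to themselves, and knows the outermost layer only with correlation $\rho$. The estimator in (ii) is a version of the sphere comparison of Abbe and Sandon (2015).

### 2.4 Concentration of an average over views

The next lemma shows that an announcement cannot be tailored to the particular edges that individuals happen to see.

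Let $\xi_1,\dots,\xi_Q$ be independent Bernoulli variables. For each $u\in[n]$, a deterministic procedure reads coordinates one at a time. It uses the values read so far to choose the next coordinate or to stop. Let $J_u$ be the set that it reads, and put
$$\Delta=\max_{e\in[Q]}\ n^{-1}|\{u:e\in J_u\}|.$$

**Lemma 2.** *Let each of $F_1,\dots,F_K$ have the form $n^{-1}\sum_ug_u$, where $g_u\in[0,1]$ is determined by what procedure $u$ has read. For $\delta>0$ and $0<y\le1$,*
$$\mathbb P\Big(\max_j|F_j-\mathbb EF_j|>y\Big)\le\frac{\mathbb E\Delta}{\delta}+2K\exp\Big(-\frac{y^2}{2\delta(2+\log Q)}\Big).$$
*In particular, the maximum tends to zero in probability if $\log(2K)\,(2+\log Q)\,\mathbb E\Delta\to0$.*

For fixed sets $J_u$, such a bound holds without the logarithm (Finner, 1992; Gavinsky et al., 2015). The bounds of Beck, Impagliazzo and Lovett (2012) allow adaptive procedures, but deteriorate polynomially with the number of coordinates read. Our proof combines the degree-one case of the revealment argument of Schramm and Steif (2010) with exposure in random order.

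## 3 Self-identification under partial information

### 3.1 Stochastic block model

The answer is expressed through a testing problem that does not involve a network. Let $m$ be a finite measure on $[-1,1]$ and let $s$ be a fair sign. Observe a Poisson process on $[-1,1]\times\{\pm1\}$ with intensity
$$\tfrac12(1+\kappa\epsilon)(1+s\rho\epsilon x)\,m(dx)\tag{1}$$
at $(x,\epsilon)$. Let $\mathcal E(m)$ be the smallest probability of guessing $s$ incorrectly, and define
$$R(t)=\inf\Big\{\mathcal E(m):\int D\,dm\le t\Big\}.$$

**Theorem 1.** *Under Condition 1, if $(b\log2)\,d^L/n\to t\in(0,\infty)$, then*
$$R_n(b)\longrightarrow R(t).$$
*The limit is the same if the announcement may depend only on $\mathbf A$.*

To evaluate the limit, write $\alpha=\operatorname{artanh}(\rho x)$ and define
$$I(x,z)=\frac{\cosh\alpha-\cosh z\alpha+\kappa(z\sinh\alpha-\sinh z\alpha)}{\cosh\alpha},$$
$$c_*=\sup_{0<|x|\le1,\ -1\le z\le1}\frac{I(x,z)}{D(x)},\qquad\omega=\frac{\rho^2(9+\kappa^2)}6=\frac{9\lambda^{2h}+\lambda^{2L}}6.$$

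**Theorem 2.** *(i) For all $t>0$,*
$$\tfrac12\exp\big(-c_*t-2\sqrt t\operatorname{artanh}|\rho|\big)\le R(t)\le\tfrac12\exp(-c_*t).$$

*(ii) If $\omega\le1$, then $c_*=\rho^2$. If $\omega>1$, then $c_*>\rho^2$.*

*(iii) There is an absolute constant $C$ such that, if $\omega<1$ and $t\ge C/(1-\omega)^2$, then*
$$R(t)=\Phi\big(-|\lambda|^h\sqrt{2t}\big).$$

Since $R_n(b)$ is monotone in $b$ and $R(t)\to1/2$ as $t\to0$, we obtain the thresholds.

**Corollary 1.** *Under Condition 1, $R_n(b)\to0$ if and only if $bd^L/n\to\infty$, and $R_n(b)\to1/2$ if and only if $bd^L/n\to0$.*

**Remark 1.** (i) The value in Theorem 2(iii) is approached by giving very faint hints about very many individuals. When $\omega>1$, the best exponent instead requires hints of a fixed strength about a number of individuals of order $b$.

(ii) Publishing true labels corresponds to $m=t(\delta_1+\delta_{-1})/(2\log2)$, whose exponent is $(1-\sqrt{1-\rho^2})/\log2$. This is always smaller than $c_*$, because $D$ has infinite slope at $1$. As $\rho\to0$, the ratio of the two exponents tends to $2\log2\approx1.39$. The same constant appears in distributed correlation estimation (Hadar et al., 2019).

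(iii) Some restriction on $t$ is needed in Theorem 2(iii). If $h=L$ and $t\to0$, the choice $m=\frac12\delta_x$ gives $1-2\mathcal E(m)\ge(2+o(1))|\rho|\sqrt{t/e}$. The Gaussian formula would give only $(2+o(1))|\rho|\sqrt{t/\pi}$.

### 3.2 An optimal protocol under the SBM

Fix $m$ with $\int D\,dm<t$. Consider the channel that maps $\sigma_v$ to a hint $X_v\in dx$ with probability $(1+\sigma_vx)m(dx)/N$, and otherwise to a blank. Apply it independently to all individuals. Let $\mathsf Q$ be the marginal law of the hint vector, and let $\ell_\sigma$ be the density of its conditional law with respect to $\mathsf Q$. The protocol simulates this channel by rejection sampling, a standard device (Harsha et al., 2010).

**Algorithm 1.**

1. Draw a public list of $2^b$ independent vectors from $\mathsf Q$. Fix $t'$ with $\int D\,dm<t'<t$.
2. The announcer accepts each vector $X$ with probability $\min\{1,\ell_\sigma(X)e^{-t'n/N}\}$. The announcement is the first accepted index, or an arbitrary index if there is none.
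3. Individual $u$ collects the pairs $(X_v,\hat\epsilon_v)$ over all $v\in\Gamma_L$ whose hint in the announced vector is not blank.
4. Individual $u$ applies the optimal test for (1) to these pairs.

The harder half of Theorem 1 is that nothing does better. For a probability measure $\pi$ on $[-1,1]$ with mean zero, let the hints $X_v$ be independent given $(\mathbf A,\sigma)$, with laws $(1+\sigma_vx)\pi(dx)$. Let $\mathcal E_n(\pi)$ be the smallest error in guessing $\sigma_u$ from $\mathbf B_u$ and $(X_v)_{v\in\mathcal N_L(u)}$.

**Proposition 1.** *Under the assumptions of Theorem 1, there is a sequence $t_n\to t$ such that*
$$R_n(b)\ge\inf\Big\{\mathcal E_n(\pi):N\int D\,d\pi\le t_n\Big\}-o(1).$$

Hence parities of labels, descriptions of subgraphs and all other joint statements have no asymptotic advantage over independent hints.

### 3.3 Extension to the degree-corrected stochastic block model

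Now let $\mathbb P(a_{ij}=1\mid\sigma)=p\theta_i\theta_j(1+\lambda\sigma_i\sigma_j)$, with known degree parameters $\theta_i$.

**Condition 2.** $\theta_1\ge\dots\ge\theta_n\ge1$, $\sum_i\theta_i^2\le C_0n$ for a constant $C_0$, and $2p\theta_1\theta_2\le1$. Moreover, $d\gg\log n$ and $d^L\ll n$.

**Theorem 3.** *Under Condition 2, for $0\le b<n$ put*
$$\nu_n(b)=\frac{d^L}n\sum_{i=1}^{b+1}\theta_i.$$
*If $\nu_n(b)\to0$, then $R_n(b)\to1/2$. If $\nu_n(b)\to\infty$, then $R_n(b)\to0$.*

### 3.4 Centrality measure

The centrality measure of Han et al. ranks individuals by what they can infer. Theorem 3 ranks them by their value as reference points for others. Call $\theta_id^L/n$ the *visibility* of $i$. It is the order of the expected number of paths of length $L$ between $i$ and a typical individual.

Visibilities add, and up to constants the best use of $b$ bits is to give the relative memberships of the $b+1$ most visible people. Without any announcement, one individual of diverging visibility suffices for almost everyone to agree. If all visibilities vanish, no rule beats guessing.

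## 4 Discussion

The amount of public information needed for consistent self-identification is the population size divided by the size of a view. The constant depends on the number $h$ of outer layers that an individual cannot classify.

The exact results cover two symmetric communities, fixed depth and diverging degree. They exclude the densities at which $h$ changes, and the encoder in Algorithm 1 is not computationally efficient. Three questions remain open.

1. What is the optimal number of bits for bounded degree and depth proportional to $\log n$?
2. What is the exact limit under degree correction, or with more communities?
3. Our lower bounds cover discussions in which each speaker knows only their own view, but our protocols use an announcer with global knowledge. How many more bits does such a discussion need?

## Appendix A. Proofs of the results in Section 2

### A.1 Proof of Lemma 1

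By Chernoff's inequality, with probability tending to one, every node has $(1+o(1))d(1+\lambda)/2$ neighbors in its own community and $(1+o(1))d(1-\lambda)/2$ in the other. In particular, all degrees are at most $3d$.

Call an edge of the view *extra* if it is not in the tree. Take an extra edge meeting $\mathcal N_{j-1}(u)$, together with the tree paths to its endpoints. This is a connected subgraph containing $u$ with equally many edges and nodes, at most $2j$. Different extra edges give different subgraphs. A first moment count therefore shows that there are $O_p(d^{2j}/n)=o_p(d^j)$ such extra edges, for $j\le L$.

Let $S_j(v)$ be the set of descendants of $v$ exactly $j$ levels below it, and write $\tau(S)=\sum_{v\in S}\tau_v$. The children of a node are its neighbors, except for its parent and those joined to it by extra edges. Induction on $j$ gives, for $i+j\le L$,
$$\sum_{v\in\Gamma_i}\Big(\big||S_j(v)|-d^j\big|+\big|\tau(S_j(v))-(d\lambda)^j\tau_v\big|\Big)=o_p(d^{i+j}).\tag{2}$$
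Taking $i=0$, and then $(i,j)=(L-h,h)$, proves (i).

For (ii), if $h=L$ then every $\epsilon_v$ equals one. Otherwise, for $v\in\Gamma_{L-h}$ put $S=S_{h-1}(v)$, $S'=\Gamma_{L-1}\setminus S$, and
$$Z_v=\sum_{z\notin\mathcal N_{L-1}(u)}\Big(\sum_{i\in S}a_{zi}\Big)\Big(\sum_{i\in S'}a_{zi}\Big).$$
Condition on $\sigma$ and on the view and tree of depth $L-1$. The entries appearing in $Z_v$ remain independent. By (2), for all but $o_p(d^{L-h})$ nodes $v$, the conditional mean of $Z_v$ is
$$p^2\sum_z\big(|S|+\lambda\tau_z\tau(S)\big)\big(|S'|+\lambda\tau_z\tau(S')\big)=\frac{d^{L+h}}n\big(1+\lambda^{L+h}\tau_v+o(1)\big).$$
Each inner sum in $Z_v$ has mean $O(N/n)$, so the conditional variance is $O(d^{L+h}/n)$. Since $d^{L+h}/n\to\infty$, Chebyshev's inequality shows that the sign of $\lambda^{L+h}(nZ_v/d^{L+h}-1)$ equals $\tau_v$ for all but $o_p(d^{L-h})$ nodes. Pass this sign to the at most $(3d)^h$ descendants of $v$ in $\Gamma_L$.

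For (iii), put $\mu_v=\rho\epsilon_v$ on $\Gamma_L$ and $\mu_v=0$ on the inner layers. By (i),
$$N^{-1}\sum\mu_v^2\to\rho^2,\qquad N^{-1}\sum\mu_v\tau_v\to\rho^2.\tag{3}$$
It suffices to show that $N^{-1}\sum(\tau_v-\mu_v)(\tau_v'-\mu_v)\to0$. Its second moment given $\mathcal K$ is $N^{-2}\sum_{v,w}c_{vw}^2$, where
$$c_{vw}=\mathbb E[(\tau_v-\mu_v)(\tau_w-\mu_w)\mid\mathcal K].$$
Work on the $\mathcal K$-measurable event that all degrees in $\mathcal N_{L-1}(u)$ are at most $3d$.

A *branch* is a node of $\Gamma_{L-h+1}$ together with all its descendants. It has $O(d^{h-1})$ nodes. Call it *clean* if it meets no extra edge. The branches that are not clean contain $O_p(d^{2L+h-1}/n)=o_p(N)$ nodes in total.

Let $\mathcal T$ be a clean branch, and condition further on $\tau$ on $[n]\setminus\mathcal T$. The edges contribute factors $1+\lambda\tau_i\tau_j$ to the conditional law of $\tau$ on $\mathcal T$. These factors alone define a Markov chain on the tree, under which $\tau_v$ has mean $\mu_v$ for $v\in\mathcal T\cap\Gamma_L$.

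Each observed non-edge contributes a constant times $e^{-\eta\tau_i\tau_j}$, with a common $\eta=O(p)$. The $O(d^{h-2})$ nodes of $\mathcal T\setminus\Gamma_L$ have observed non-edges to all their non-neighbors. The nodes of $\mathcal T\cap\Gamma_L$ have observed non-edges only to $\mathcal N_{L-1}(u)$. Hence, uniformly over the values of $\tau$ on $\mathcal T$, the total exponent is $O(\zeta)$, where
$$\zeta=\frac{d^{h-1}|\sum_i\sigma_i|+d^{L+h-1}}n=o_p(1).$$
Here we used $d^{2h-2}\le d^{L+h-1}\ll n$. It follows that
$$|c_{vw}|\le C\,\mathbb E[\min(1,\zeta)\mid\mathcal K]=o_p(1)$$
whenever $v\in\Gamma_L$ lies in a clean branch that does not contain $w$. The remaining pairs number $o_p(N^2)$, and $|c_{vw}|\le4$. ∎

### A.2 Proof of Lemma 2

Fix $F=F_j$. Reveal the coordinates in an independent uniformly random order, and consider the Doob martingale of $F$. Suppose that a set $U$ of $r$ coordinates remains, and let $\mathbb E'$ be the current conditional expectation. For $e\in U$, put $p_e=\mathbb E\xi_e$ and
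$$c_e=\mathbb E'[F\mid\xi_e=1]-\mathbb E'[F\mid\xi_e=0].$$
The next increment is $c_e(\xi_e-p_e)$, with $e$ uniform in $U$. Its conditional variance is $W/r$, where $W=\sum_{e\in U}c_e^2p_e(1-p_e)$.

The event $\{e\in J_u\}$ does not depend on $\xi_e$, and outside this event $g_u$ does not depend on $\xi_e$ either. Hence $|c_e|\le\mathbb E'\Delta$.

Given what procedure $u$ has read, the unread coordinates in $U$ retain their original law. Therefore
$$W=\mathbb E'\Big[F\sum_{e\in U}c_e(\xi_e-p_e)\Big]=\frac1n\sum_u\mathbb E'[g_uZ_u],\qquad Z_u=\sum_{e\in U\cap J_u}c_e(\xi_e-p_e).$$
In the order in which they are read, the terms of $Z_u$ are martingale differences. Thus
$$\frac1n\sum_u\mathbb E'Z_u^2=\sum_{e\in U}c_e^2p_e(1-p_e)\,\frac1n\sum_u\mathbb P'(e\in J_u)\le W\,\mathbb E'\Delta.$$
Cauchy–Schwarz now gives $W^2\le W\,\mathbb E'\Delta$, that is, $W\le\mathbb E'\Delta$.

The process $\mathbb E'\Delta$ is a nonnegative martingale that does not depend on $j$. It ever exceeds $\delta$ with probability at most $\mathbb E\Delta/\delta$. Stop when it does. The stopped martingale of $F$ has increments at most $\delta$ in absolute value, and total conditional variance at most $\delta\sum_{r\le Q}1/r\le\delta(1+\log Q)$. Freedman's inequality and a union bound over $j$ finish the proof. ∎

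## Appendix B. Proofs of the results in Section 3

### B.1 Proof of Proposition 1

One additional announced bit specifies the better global sign. We may therefore measure errors against $\sigma$ itself, with an announcement taking at most $e^B$ values, where $B=(b+1)\log2=(t+o(1))n/N$.

*Step 1: separating the announcement from the edges.* For each possible announcement $j$, put
$$F_j=\frac1n\sum_u\mathbf 1\big(f_u(\mathbf B_u,j)\ne\sigma_u\big).$$
Apply Lemma 2 conditionally on $\sigma$, with breadth-first search as procedure $u$. A pair is read only by individuals within distance $L-1$ of one of its endpoints. All degrees are at most $3d$ except with probability $ne^{-cd}$, so $\mathbb E[\Delta\mid\sigma]=O(d^{L-1}/n)$.

Since $Bd^{L-1}\log n/n=O(\log n/d)\to0$, we obtain
$$\mathbb E\max_j\big|F_j-\mathbb E[F_j\mid\sigma]\big|\to0.$$
Up to $o(1)$, the risk is thus the error probability of a uniformly chosen individual $u$ in a fresh network that is independent of $M$ given $\sigma$. We work in that experiment from now on.

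*Step 2: separating the shape of the view from the names.* Number the $k$ nodes of the view at random, giving $u$ the number one. Let $G_0$ be the resulting graph on $[k]$, and let $\phi:[k]\to[n]$ give the names. Put $s=\sigma_u$ and $\tau_i=s\sigma_{\phi(i)}$. By symmetry, $s$ is a fair sign independent of $(G_0,\tau)$.

Let $\Sigma=\sum_v\sigma_v$. Given $(G_0,\tau,s,\phi)$, the labels outside the view are independent and identically distributed. Each equals $\ell$ with probability proportional to
$$\prod_{v\in\mathcal N_{L-1}(u)}\big(1-p(1+\lambda\ell\sigma_v)\big).$$
This law does not depend on $\phi$, and its mean is $O_p(N/n)$. So, given $(G_0,\tau,s)$, the sum $\Sigma$ is an affine image of a binomial variable, with variance $(1-o_p(1))n$. Since $\operatorname{Var}\Sigma=n$, the law of total variance shows that its conditional mean is $o_p(\sqrt n)$. By the local limit theorem for binomials, the joint law of $(G_0,\tau,s)$ and $\Sigma$ is within $o(1)$ in TV of the product of their laws.

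By exchangeability, given these variables, $\sigma$ is uniform subject to its sum, and $\phi$ is a uniform injection subject to $\sigma_{\phi(i)}=s\tau_i$. At a cost of $o(1)$, we may therefore take $(G_0,\tau,s)$ independent of $(\sigma,M)$, and draw $\phi$ in this way.

*Step 3: making the labels independent.* We use a form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Let $\mathbf v=(v_1,\dots,v_n)$ be an independent uniform ordering of $[n]$. With $H$ denoting entropy, put
$$\iota_j=\log2-H(\sigma_{v_{j+1}}\mid M,\mathbf v,\sigma_{v_1},\dots,\sigma_{v_j}).$$
This sequence is nonnegative and nondecreasing. Its sum is the mutual information between $\sigma$ and $M$, so $\iota_j\le B/(n-j)$.

Let $w=\lceil5N\rceil$ and $K=\lfloor\sqrt{n/w}\rfloor$. By telescoping, some $q\in\{0,w,\dots,(K-1)w\}$ satisfies
$$w(\iota_{q+w}-\iota_q)\le\frac{wB}{K(n-Kw)}=o(1).\tag{4}$$
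Note that $q=o(n)$. Call $v_{q+1},\dots,v_{q+w}$ the *window*.

For each sign $\ell$, name the nodes $i$ with $s\tau_i=\ell$, in order, by the first members of the window having label $\ell$. This succeeds with probability $1-o(1)$. Given success, it produces the correct law of $\phi$, by invariance under permutations that preserve $\sigma$.

Give the individual the additional information $\mathcal G=(M,(v_j,\sigma_{v_j})_{j\le q})$. For each of the $n-q$ remaining nodes, define its *mark* $x_v=\mathbb E[\sigma_v\mid\mathcal G]$. Given $(\mathcal G,\mathbf v)$, the KL divergence of the window labels from the product of their marginals has expectation $\sum_{j<w}(\iota_{q+j}-\iota_q)$. By (4) and Pinsker's inequality, we may treat these labels as conditionally independent with means $x_v$, at a cost of $o(1)$.

In the original law, the conditional density of the remaining labels with respect to fair signs is at most $1/P_M$. Here $P_M$ is the probability of the realized announcement given $(v_j,\sigma_{v_j})_{j\le q}$. Superadditivity of KL gives $\sum_vD(x_v)\le\log(1/P_M)$. There are at most $e^B$ announcements, so
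$$\sum_vD(x_v)\le B+\sqrt B\tag{5}$$
with probability at least $1-e^{-\sqrt B}$. Fix a value of $\mathcal G$ satisfying (5).

*Step 4: making the marks independent.* Choose $\eta\to0$ with $N\log n/(n\eta)\to0$. Round each $\arcsin x_v$ toward zero onto the grid
$$\{0\}\cup\big\{\pm\tfrac\pi2(1-\eta)^j:0\le j\le\lceil\eta^{-1}\log n\rceil\big\}.$$
This preserves (5), and changes each angle $\vartheta$ by at most $\eta|\vartheta|+2/n$. Signs with means $\sin\vartheta$ and $\sin\vartheta'$ have Hellinger affinity $\cos((\vartheta-\vartheta')/2)$. The rounding therefore changes the law of the window by at most
$$C\sqrt{w(\eta^2B/n+n^{-2})}=o(1)$$
in TV.

Given the marks of the named nodes, their names are uniform among injections with those marks, independently of $(G_0,\tau,s)$. The individual can simulate the names, so we may discard them.

Diaconis and Freedman (1980) show that $w$ draws with and without replacement, from an urn of $n'$ balls in $c$ colors, differ in TV by at most $2cw/n'$. Here $c=O(\eta^{-1}\log n)$. We may thus take the window marks to be independent with law $\pi_0$, the empirical law of the rounded marks. Extending the window indefinitely changes the experiment only on the failure event of Step 3.

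Given $(G_0,\tau,s)$, the observed marks are now independent with laws $\pi_{s\tau_i}$, where
$$\pi_\ell(dx)=\frac{1+\ell x}{1+\ell\bar x}\,\pi_0(dx),\qquad\bar x=\int x\,d\pi_0.$$
By (5), $\bar x=o(1)$.

Transform each mark by $x\mapsto(x-\bar x)/(1-x\bar x)$, and let $\pi$ be the image of $(\pi_++\pi_-)/2$. Then $\pi$ has mean zero, and the image of $\pi_\ell$ is $(1+\ell x)\pi(dx)$. Moreover,
$$\int D\,d\pi=\frac12\sum_\ell\mathrm{KL}\Big(\pi_\ell\Big\|\frac{\pi_++\pi_-}2\Big)\le\frac12\sum_\ell\mathrm{KL}(\pi_\ell\|\pi_0)\le\frac{\int D\,d\pi_0-D(\bar x)}{1-|\bar x|}.$$
By (5), the right side is at most $(t+o(1))/N$. The error in the resulting experiment is at least $\mathcal E_n(\pi)$. All estimates are uniform over the values of $\mathcal G$ satisfying (5). ∎

### B.2 Proof of Theorem 1

We use two facts about testing. The optimal error is $(1-\mathrm{TV})/2$. Adding an independent observation with Hellinger affinity $A$ increases TV by at most $\sqrt{1-A^2}$.

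The affinity in (1) is
$$\exp\Big(-\int\big(1-\sqrt{1-\rho^2x^2}\big)dm\Big)\ge\exp\Big(-2\int D\,dm\Big).$$
Splitting $m$ into two proportional parts gives $0\le R(t)-R(t')\le\sqrt{t'-t}$ for $t<t'$. Hence $R$ is continuous, with $R(0)=1/2$.

*Lower bound.* Let $\pi$ have mean zero and satisfy $N\int D\,d\pi\le t_n$. Then $\chi=\int x^2d\pi=O(1/N)$. Give the individual $\mathcal K$, and write $\langle\cdot\rangle$ for conditional expectation given $\mathcal K$. Given $\mathcal K$ and $\sigma_u=s$, the hints have density
$$Z_s=\Big\langle\prod_v(1+s\tau_vX_v)\Big\rangle$$
with respect to the product of copies of $\pi$. Let $\tilde Z_s=\prod_v(1+s\mu_vX_v)$, with $\mu$ as in (3). Then
$$\mathbb E_\pi(Z_s-\tilde Z_s)^2=\Big\langle\prod_v(1+\chi\tau_v\tau_v')\Big\rangle-2\Big\langle\prod_v(1+\chi\tau_v\mu_v)\Big\rangle+\prod_v(1+\chi\mu_v^2).$$
On the event $|\mathcal N_L(u)|\le2N$, all three products are bounded. By (3) and Lemma 1(iii), each equals $e^{N\chi\rho^2}+o_p(1)$. We may therefore replace $Z_s$ by $\tilde Z_s$ at a cost of $o(1)$, uniformly in $\pi$.

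After this replacement, the informative hints are independent. Their laws are $(1+s\rho\epsilon x)\pi(dx)$, and there are $N(1+\kappa\epsilon)/2+o_p(N)$ of type $\epsilon$. Experiment (1) with $m=N\pi$ has the same description, with Poisson sample sizes that do not depend on $s$. The two experiments differ by $o_p(N)$ observations, each of affinity $1-O(1/N)$. Hence
$$\mathcal E_n(\pi)\ge\mathcal E(N\pi)-o(1)\ge R(t_n)-o(1).$$
Proposition 1 and continuity give $\liminf R_n(b)\ge R(t)$.

*Upper bound.* Consider Algorithm 1. Under the joint law of labels and channel outputs, $\log\ell_\sigma(X)$ is a sum of $n$ independent terms. Each has mean $N^{-1}\int D\,dm+O(N^{-2})$ and second moment $O(1/N)$. By Chebyshev's inequality,
$$\varepsilon(\sigma):=\mathbb P\big(\ell_\sigma(X)>e^{t'n/N}\mid\sigma\big)\to0\quad\text{in probability}.$$
Each trial is accepted with probability at least $(1-\varepsilon(\sigma))e^{-t'n/N}$. Some trial is thus accepted with probability $1-o(1)$. The accepted vector has density proportional to $\min(\ell_\sigma,e^{t'n/N})$, so its law is within $\varepsilon(\sigma)$ in TV of the channel law.

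We may therefore assume that the hints come from the channel. Given the labels, the network and the tree, each hint is nonblank with probability $O(1/N)$, independently of the others. By Le Cam's Poisson approximation, the collected pairs are within $o_p(1)$ in TV of a Poisson process with intensity
$$\frac1N\sum_{v\in\Gamma_L:\ \hat\epsilon_v=\epsilon}(1+\sigma_u\tau_vx)\,m(dx).$$
By Lemma 1(i) and (ii), this intensity converges in total variation to (1) with $s=\sigma_u$. Each individual therefore errs with probability $\mathcal E(m)+o(1)$. Optimizing over $m$ and using continuity gives $\limsup R_n(b)\le R(t)$.

Finally, for fixed $\lambda\ne0$ and $d\gg\log n$, the matrix $\mathbf A$ determines $\sigma$ up to a global sign with probability $1-o(1)$ (Abbe and Sandon, 2015). Multiply this estimate by a fair sign to obtain $\tilde\sigma$. The law of $(\mathbf A,\tilde\sigma)$ is within $o(1)$ of that of $(\mathbf A,\sigma)$, and the loss ignores global signs. The announcer can therefore use $\tilde\sigma$. ∎

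### B.3 Proof of Theorem 2

Scaling $m$ up cannot increase the error, so assume $\int D\,dm=t$. Let $P_\pm$ be the two laws in (1), and put
$$Y=\tfrac12\log\frac{dP_+}{dP_-},\qquad\Psi(z)=\int I(x,z)\,m(dx).$$
Since $1\pm\rho x=e^{\pm\alpha}/\cosh\alpha$, the Poisson likelihood gives
$$\int e^{zY}\sqrt{dP_+dP_-}=e^{-\Psi(z)}.$$
For $z\in[-1,1]$, let $\mathbb E_z$ denote expectation under $e^{\Psi(z)+zY}\sqrt{dP_+dP_-}$. This is the Poisson law with intensity $(1+\kappa\epsilon)e^{z\epsilon\alpha}m(dx)/(2\cosh\alpha)$. Under it, $Y$ is a constant plus the sum of $\epsilon\alpha$ over the points. We have
$$\mathcal E(m)=\tfrac12e^{-\Psi(z)}\,\mathbb E_ze^{-|Y|-zY}.\tag{6}$$

The function $\Psi$ is strictly concave and vanishes at $\pm1$. Let $r$ be its maximizer and put $\Psi_*=\Psi(r)$. Under $\mathbb E_r$, the variable $Y$ has mean zero and variance
$$V=-\Psi''(r)=\int\alpha^2\,\frac{\cosh r\alpha+\kappa\sinh r\alpha}{\cosh\alpha}\,dm\le4t\operatorname{artanh}^2|\rho|.$$

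*Part (i).* Jensen's inequality in (6) gives
$$\mathcal E(m)\ge\tfrac12e^{-\Psi_*-\sqrt V},\tag{7}$$
and $\Psi_*\le c_*t$. Conversely, (6) gives $\mathcal E(m)\le\frac12e^{-\Psi(z)}$. Take $m=t\delta_x/D(x)$ and optimize over $x$ and $z$.

*Part (ii).* For $|z|\le1$, comparison of power series gives
$$|z\sinh\alpha-\sinh z\alpha|\le|z\alpha|(\cosh\alpha-1)/3.$$
Use $\cosh z\alpha\ge1+z^2\alpha^2/2$ and maximize over $|z\alpha|$. With $y=\rho x$ and $\beta_k=\binom{2k}k4^{-k}$, we obtain
$$I(x,z)\le\frac{\cosh\alpha-1+\kappa^2(\cosh\alpha-1)^2/18}{\cosh\alpha}=\sum_{k\ge1}\frac{\beta_k}{2k-1}\Big(1+\frac{\kappa^2(k-1)}9\Big)y^{2k}.$$
The equality uses $\cosh\alpha=(1-y^2)^{-1/2}$.

The sequence $2k\beta_k$ starts at one and has successive ratios $(2k+1)/(2k)\le3/2$. Also, $1+\kappa^2(k-1)/9\le(1+\kappa^2/9)^{k-1}$. Therefore
$$I(x,z)\le\rho^2\sum_{k\ge1}\frac{\omega^{k-1}x^{2k}}{2k(2k-1)}.$$
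For $\omega\le1$, it follows that
$$\rho^2D(x)-I(x,z)\ge(1-\omega)\rho^2x^4/12.\tag{8}$$
On the other hand, as $x\to0$,
$$I(x,\kappa\alpha/6)=\rho^2\big(x^2/2+\omega x^4/12\big)+O(x^6).$$
Comparison with $D(x)=x^2/2+x^4/12+O(x^6)$ proves (ii).

*Part (iii).* Now $\rho^2<2/3$, so $|\alpha|<2$ and all constants below are absolute. Put $A_j=\int|\alpha|^jdm$ and $\bar\alpha^2=A_4/A_2$. Then $A_3\le\bar\alpha A_2$, and
$$A_2\asymp V\asymp\Psi_*\asymp\rho^2t.$$
By (8),
$$\rho^2t-\Psi_*\ge c(1-\omega)\bar\alpha^2t.\tag{9}$$
We claim that, if $\bar\alpha$ is below a small absolute constant, then
$$\big|\mathcal E(m)-\Phi(-\sqrt{2\Psi_*})\big|\le C\bar\alpha^2e^{-\Psi_*}/\sqrt{\Psi_*}.\tag{10}$$

To prove this, let $\varphi(\xi)=\mathbb E_re^{i\xi Y}$. Fourier inversion in (6) gives
$$\mathcal E(m)=\frac{e^{-\Psi_*}}{2\pi}\int_{\mathbb R}\frac{\varphi(\xi)}{1-(r+i\xi)^2}\,d\xi.$$
Differentiation in $\psi$ verifies the Gaussian counterpart
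$$\Phi(-\sqrt{2\psi})=\frac{e^{-\psi}}{2\pi}\int_{\mathbb R}\frac{e^{-\psi\xi^2}}{1+\xi^2}\,d\xi=\int_\psi^\infty\frac{e^{-y}}{2\sqrt{\pi y}}\,dy.\tag{11}$$
We have $\Psi'(0)=O(A_3)$ and $-\Psi''\asymp A_2$ on $[-1,1]$. Hence $r=O(\bar\alpha)$, and both $V$ and $2\Psi_*$ equal $A_2(1+O(\bar\alpha^2))$.

Let $\xi_0=c/\bar\alpha$, with $c$ small. Taylor expansion of the Poisson exponent gives
$$\operatorname{Re}\log\varphi=-V\xi^2/2+O(V\bar\alpha^2\xi^4),\qquad\operatorname{Im}\log\varphi=O(V\bar\alpha|\xi|^3).$$
For $|\xi|\le\xi_0$, we thus have $|\varphi|\le e^{-V\xi^2/3}$ and
$$|\operatorname{Re}\varphi-e^{-V\xi^2/2}|\le C\bar\alpha^2\xi^2e^{-V\xi^2/4},\qquad|\operatorname{Im}\varphi|\le C\bar\alpha|\xi|e^{-V\xi^2/4}.$$
The kernel $1/(1-(r+i\xi)^2)$ has real part $(1+O(r^2))/(1+\xi^2)$ and imaginary part $O(|r\xi|/(1+\xi^2)^2)$. So the real parts of the two Fourier integrands, with $\psi=\Psi_*$, differ by at most $C\bar\alpha^2e^{-V\xi^2/4}$. This range contributes $O(\bar\alpha^2/\sqrt V)$ to the difference of the integrals.

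For $|\xi|>\xi_0$, both kernels are at most $\xi^{-2}$ in modulus. The Gaussian integral over this range is $O(\bar\alpha^2/\sqrt V)$. For the other integral, note that $|\varphi|$ is itself the characteristic function of a symmetric compound Poisson law. The triangle $T(\xi)=(1-|\xi|/\xi_0)_+$ has a nonnegative Fourier transform. Hence, for every $\xi_1$,
$$\int|\varphi(\xi)|T(\xi-\xi_1)\,d\xi\le\int|\varphi(\xi)|T(\xi)\,d\xi\le C/\sqrt V.$$
Thus $|\varphi|$ has integral $O(V^{-1/2})$ over every interval of length $\xi_0$. Summing with the weights $(j\xi_0)^{-2}$, $j\ge1$, gives $O(\bar\alpha^2/\sqrt V)$ again. This proves (10).

Apply (10) to $m=t\delta_x/D(x)$ and let $x\to0$. Then $\bar\alpha\to0$ and $\Psi_*\to\rho^2t$, so $R(t)\le\Phi(-|\rho|\sqrt{2t})$.

For the reverse inequality, (9) and (11) give
$$\Phi(-\sqrt{2\Psi_*})-\Phi(-|\rho|\sqrt{2t})\ge\frac{c\,e^{-\Psi_*}}{\sqrt{\Psi_*}}\Big(1-e^{-c(1-\omega)\bar\alpha^2t}\Big).$$
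This exceeds the error in (10) if $\bar\alpha\le c_1$ and $t\ge C/(1-\omega)$, where $c_1$ is a small absolute constant.

If $\bar\alpha>c_1$, then (9) gives $\rho^2t-\Psi_*\ge\sqrt V$ once $t\ge C/(1-\omega)^2$. In that case (7) yields
$$\mathcal E(m)\ge\tfrac12e^{-\rho^2t}\ge\Phi(-|\rho|\sqrt{2t}).\qquad∎$$

### B.4 Proof of Theorem 3

Put $\mathcal H=[b+1]$, $\theta_*=\theta_{b+1}$ and $\nu=\nu_n(b)$. Then $(b+1)\theta_*d^L/n\le\nu$.

*The case $\nu\to0$.* Define the $2^{b+1}$ functions $F_j$ as in Step 1 of Section B.1. Counting paths shows that the expected fraction of individuals within distance $L$ of $\mathcal H$ is $O(\nu)$. We may therefore delete all edges meeting $\mathcal H$, which changes all the $F_j$ simultaneously by $o_p(1)$. By sign symmetry, $\mathbb EF_j=1/2$. It suffices to prove that $\max_j|F_j-1/2|\to0$ in probability.

Generate the edges from independent uniform variables $U_{ij}$. The network is contained in the graph $G^+$ that joins $i,j\notin\mathcal H$ when $U_{ij}\le2p\theta_i\theta_j$. This graph is independent of $\sigma$.

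Suppose that a breadth-first layer of $G^+$ has total $\theta$-weight $W$. The weight of the next layer is conditionally a sum of independent terms bounded by $\theta_*$, with mean at most $2C_0dW$. By Bernstein's inequality, it is at most $C(dW+\theta_*\log n)$ except with probability $n^{-3}$. So, with probability $1-O(n^{-2})$, every ball of radius $l\le L$ in $G^+$ has at most $C\theta_*d^l$ nodes.

Lemma 2, applied given $\sigma$ with $\mathbb E\Delta=O(\theta_*d^{L-1}/n)$, now shows that
$$\max_j\big|F_j-\mathbb E[F_j\mid\sigma]\big|\to0\quad\text{in probability}.$$
Given $U$ in the event above, each label affects a fixed set of at most $k=C\theta_*d^L$ summands of $F_j$. Finner's generalized Hölder inequality and Hoeffding's lemma give
$$\mathbb E\big[e^{y(F_j-\mathbb E[F_j\mid U])}\mid U\big]\le e^{y^2k/(8n)}\qquad(y\in\mathbb R).$$
By Jensen's inequality and the independence of $U$ and $\sigma$,
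$$\mathbb E\max_j\big|\mathbb E[F_j\mid\sigma]-\tfrac12\big|\le\mathbb E\max_j\big|F_j-\mathbb E[F_j\mid U]\big|\le C\sqrt\nu+o(1).$$
Hence $R_n(b)\to1/2$.

*The case $\nu\to\infty$.* Since $d^L\to\infty$, we may reduce $b$ so that $b+1\le n/4$. Announce $\sigma_1\sigma_i$ for $2\le i\le b+1$. Members of $\mathcal H$ declare their own value of $\sigma_1\sigma_i$.

The set $\mathcal O=\{v\notin\mathcal H:\theta_v^2\le2C_0\}$ has at least $n/4$ members. Fix a constant $K$ and an individual $u\notin\mathcal H$ with $\theta_u\le K$. Let $\Gamma_j$ now denote the layers of the search from $u$ through $\mathcal O$, and put
$$W_j=\sum_{v\in\Gamma_j}\theta_v,\qquad W_j'=\sum_{v\in\Gamma_j}\theta_v\sigma_u\sigma_v.$$
Given $\sigma$ and the earlier layers, each unused $v\in\mathcal O$ joins $\Gamma_{j+1}$ independently, with probability $(1+o(1))p\theta_v(W_j+\lambda\sigma_u\sigma_vW_j')$. We have $\sum_{v\in\mathcal O}\theta_v^2\sigma_v=o_p(n)$. Chebyshev's inequality and induction therefore give $W_j\asymp d^j$ and $W_j'=(\lambda^j+o(1))W_j$ for $j<L$, with probability tending to one.

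Individual $u$ can compute
$$Z=\sum_{i\in\mathcal H}\sigma_1\sigma_i\sum_{v\in\Gamma_{L-1}}(a_{iv}-p\theta_i\theta_v).$$
These entries were not used in the search. Conditionally, $Z$ has mean $\sigma_1\sigma_u\lambda pW'_{L-1}\sum_{i\in\mathcal H}\theta_i$, whose absolute value has order $\nu$, and it has variance $O(\nu)$. Thus the sign of $\lambda^LZ$ equals $\sigma_1\sigma_u$ with probability $1-o(1)$.

At most a fraction $C_0/K^2$ of the individuals have $\theta_u>K$. Letting $K\to\infty$ completes the proof. ∎
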